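# Dynamic Scaling with Random Directions: Hessian Approximation for Convex Quadratics Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg and Pichler choose the proximal term of a bundle method by a semidefinite program built from past subgradients. We study its optimal solution $\bar H$ for a quadratic function with positive definite Hessian $A$ of order $n$, when the aggregate subgradient is the gradient and the violation parameter is the linearization error. First we characterize when $\bar H=A$. The main result concerns the trace objective and $k\ge c_0n$ independent, rotationally invariant directions. For each fixed vector $x$ the relative error $\|(\bar H-A)x\|/\|Ax\|$ is $O(\sqrt{n/k})$ in probability, and with high probability $\bar H$ dominates a constant multiple of $A$. All constants are absolute. Measured as a root mean square over an eigenbasis, this rate is sharp for every $A$ as long as $k$ is below a small multiple of $n^2$. In contrast, the number of directions needed by the associated singular value heuristic cannot be bounded independently of the condition number, even for $n=3$.

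**Keywords:** bundle methods, semidefinite programming, random matrices

**MSC 2020:** 90C25; 90C22, 60B20

## 1 Introduction

A bundle method minimizes a convex function $f\colon\mathbb R^n\to\mathbb R$ by repeatedly minimizing a piecewise linear lower model plus a proximal term $\frac12\|y-\hat y\|_H^2$ around a center $\hat y$, see [3]. We recall only what is needed for discussing the choice of $H$.

Each oracle call yields a minorant $f_{\omega^i}(y)=\gamma^i+(g^i)^\top y$ of $f$, and the method maintains an aggregate minorant $f_{\bar\omega}(y)=\bar\gamma+\bar g^\top y$. For a violation parameter $\varepsilon$ with $f_{\omega^i}(\hat y)<f_{\bar\omega}(\hat y)+\varepsilon$ put
$$d_i=\frac{g^i-\bar g}{\sqrt{2(f_{\bar\omega}(\hat y)+\varepsilon-f_{\omega^i}(\hat y))}},\qquad i=1,\dots,k.$$
Given a positive definite cost matrix $C$, the *dynamic scaling* of Helmberg and Pichler [11] is based on an optimal solution $\bar H$ of
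$$\text{minimize }\langle C,H\rangle\quad\text{subject to}\quad H\succeq d_id_i^\top,\quad i=1,\dots,k.\tag{1}$$
By [11, Th. 2] the resulting quadratic model majorizes the collected minorants,
$$f_{\bar\omega}(y)+\varepsilon+\tfrac12\|y-\hat y\|^2_{\bar H}\ \ge\ \max_i f_{\omega^i}(y)\qquad\text{for all }y\in\mathbb R^n.\tag{2}$$

Program (1) requires no smoothness, but if $f$ has a Hessian then $\bar H$ ought to resemble it. As in [11] we test this in the *quadratic setting*. Here $f$ is quadratic with Hessian $A\succ0$, $\bar g=\nabla f(\hat y)$, $\varepsilon=f(\hat y)-f_{\bar\omega}(\hat y)$, and $f_{\omega^i}$ is the tangent at $\hat y+s_i$ for a direction $s_i\ne0$. Then
$$d_i=As_i/\|s_i\|_A.\tag{3}$$
It is shown in [11] that $\bar H=A$ for conjugate directions with a matching $C$ (Cor. 5) and for an eigenbasis with $C=I$ (Cor. 6). For rotationally invariant random directions, [11, Th. 7] treats a heuristic substitute for (1): for fixed $A$ and $k\to\infty$ the left singular vectors of $[d_1,\dots,d_k]$ approach an eigenbasis of $A$. This leaves open how good $\bar H$ itself is for such directions, how many of them are needed, and how their number depends on $A$.

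We answer these questions for $C=I$ in the quadratic setting. For $k\ge c_0n$ independent rotationally invariant directions, every fixed $x$ and every $t\ge2$,
$$\|(\bar H-A)x\|\le c_2\,t\sqrt{n/k}\,\|Ax\|\qquad\text{with probability at least }1-e^{-t}-e^{-c_1\sqrt k}.$$
The constants are absolute, so the conditioning of $A$ plays no role. For $k\le c_4n^2$ there is a matching lower bound, for every $A$, on the root mean square relative error over an eigenbasis. Moreover, with high probability a constant multiple of $\bar H$ satisfies (2) with $f$ itself on the right hand side. We do not obtain the error bound for all $x$ simultaneously.

Apart from [11], the closest work concerns scalable frames, *i.e.*, vectors with $I\in\operatorname{cone}\{s_is_i^\top\}$. In [6] they are characterized by their minimum volume enclosing ellipsoid, and the distance to scalability is estimated by means of equal weights. The argument of [10] shows that a large multiple of $n^2$ random vectors is scalable with high probability, which settles our problem for such $k$. The sharp results on ellipsoid fitting [7, 12, 15] concern the existence of an ellipsoid through random points and not the error of an optimal enclosing one. Our contribution lies in the range between $n$ and $n^2$ for arbitrary $A$. There, comparison with equal weights only bounds $\operatorname{tr}(A-\bar H)$ by a multiple of $\frac nk\operatorname{tr}A$, which gives no relative accuracy for small eigenvalues.

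**Outline.** Section 2 turns (1) into a weighted Procrustes problem and characterizes when $\bar H=A$. Section 3 contains the main step: for random directions the optimal multipliers are well spread, whatever the spectrum of $A$. Section 4 derives the main theorem and compares it with the singular value heuristic. Section 5 lists open questions.

**Notation.** $S^n$ denotes the symmetric matrices of order $n$, $\succeq$ the Loewner order and $\langle\cdot,\cdot\rangle$ the trace inner product. For vectors, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_p$ the $\ell_p$-norm and $\|x\|_H^2=x^\top Hx$. For matrices, $\|\cdot\|$ is the spectral and $\|\cdot\|_F$ the Frobenius norm. We put $\mathcal Q_j=\{Q\in\mathbb R^{j\times k}\colon QQ^\top=I_j\}$ and write $a\lesssim b$ if $a\le cb$ for an absolute constant $c>0$.

## 2 Exact Reproduction of the Hessian

In this section the $d_i$ are given by (3) for arbitrary nonzero directions that span $\mathbb R^n$. Let $Z=[s_1,\dots,s_k]$ and, for $w\in\mathbb R^k_+$,
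$$W=\operatorname{Diag}(w),\qquad Y(w)=ZW^{1/2},\qquad M(w)=Y(w)Y(w)^\top=\sum_{i=1}^kw_is_is_i^\top.$$
In place of the semidefinite dual in [11, Th. 4] we use
$$\Gamma=\min\big\{\|A^{1/2}(Y(w)-C^{1/2}Q)\|_F^2\colon\ w\in\mathbb R_+^k,\ Q\in\mathcal Q_n\big\}.\tag{4}$$
For fixed $w$ this is the Procrustes form of a squared Bures–Wasserstein distance [2].

**Theorem 1** *Given positive definite $A,C\in S^n$ and nonzero directions spanning $\mathbb R^n$, program (1) with data (3) has a unique optimal solution $\bar H$, and $\bar H\succ0$. The minimum in (4) is attained, $\Gamma=\langle C,A-\bar H\rangle$, and every minimizer $(w,Q)$ satisfies*
$$Y(w)=A^{-1}\bar HC^{1/2}Q.\tag{5}$$

**Proof.** The $d_i$ span $\mathbb R^n$, so feasible matrices are positive definite. By the Schur complement the constraints read
$$\varphi_i(H):=s_i^\top As_i-s_i^\top AH^{-1}As_i\ge0.$$
The $\varphi_i$ are concave, $2A$ is strictly feasible, and the level sets of (1) are compact. Expanding both norms shows that all $H\succ0$, $w\ge0$ and $Q\in\mathcal Q_n$ satisfy
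$$\|A^{1/2}(Y(w)-C^{1/2}Q)\|_F^2=\langle C,A-H\rangle+\|H^{-1/2}(AY(w)-HC^{1/2}Q)\|_F^2+\sum_iw_i\varphi_i(H).\tag{6}$$
Let $\bar H$ be optimal. For $H=\bar H$ the last two terms in (6) are nonnegative. The Karush–Kuhn–Tucker conditions provide $\bar w\ge0$ with $C=\bar H^{-1}AM(\bar w)A\bar H^{-1}$ and $\bar w_i\varphi_i(\bar H)=0$. Thus $\bar Q=C^{-1/2}\bar H^{-1}AY(\bar w)$ lies in $\mathcal Q_n$, and both terms vanish for $(\bar w,\bar Q)$.

Hence $\Gamma=\langle C,A-\bar H\rangle$, and both terms vanish for every minimizer, which gives (5). Finally, (5) for one fixed minimizer determines $\bar H=AY(w)Q^\top C^{-1/2}$. ■

**Corollary 2** *In Th. 1, $\bar H=A$ holds if and only if $C=\sum_iw_is_is_i^\top$ for some $w\ge0$.*

**Proof.** If $\bar H=A$, then (5) gives $M(w)=C$. If $M(w)=C$, then $Q=C^{-1/2}Y(w)\in\mathcal Q_n$ attains the value zero in (4), and (5) yields $\bar H=A$. ■

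This criterion is of the same type as John's, compare [6, Th. 2.11]. It contains [11, Cor. 5 and 6] and shows that conjugacy is not needed: the cost matrix $C=ZZ^\top$ reproduces $A$ from any $n$ linearly independent directions.

The quadratic setting also describes the limit for short steps. Suppose that $f$ is convex and twice continuously differentiable near $\hat y$ with $\nabla^2f(\hat y)=A$. Keep $\bar g$ and $\varepsilon$ as above and evaluate $f$ at $\hat y+\tau s_i$. For $\tau\downarrow0$ the data of (1) converge to (3). For each $\zeta>1$ the matrix $\zeta\bar H$ is eventually feasible, so the optimal solutions stay bounded and their cluster points are optimal for the limit program. By uniqueness they converge to $\bar H$.

## 3 Optimal Multipliers for Random Directions

From now on $C=I$, and the $s_i$ are independent with rotationally invariant distributions on $\mathbb R^n\setminus\{0\}$. The vectors (3) do not depend on the lengths of the $s_i$, and (1) is equivariant under orthogonal transformations. We may therefore assume that $Z$ has independent standard Gaussian entries and that $A=\operatorname{Diag}(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n>0$. If $z_1,\dots,z_n\in\mathbb R^k$ denote the rows of $Z$, then (4) becomes
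$$\Gamma=\min\Big\{\sum_{l=1}^na_l\|W^{1/2}z_l-q_l\|^2\colon\ w\in\mathbb R^k_+,\ q_1,\dots,q_n\in\mathbb R^k\text{ orthonormal}\Big\}.\tag{7}$$
Let $Y_j(w)$ consist of the first $j$ rows of $Y(w)$ and put $M_j(w)=Y_j(w)Y_j(w)^\top$. By the singular value decomposition,
$$\Delta_j(w):=\min_{Q\in\mathcal Q_j}\|Y_j(w)-Q\|_F=\|M_j(w)^{1/2}-I_j\|_F.$$

Throughout, $k\ge c_0n$ for a sufficiently large absolute constant $c_0$. The constants hidden in $\lesssim$ do not depend on $c_0$. An event holds *with high probability* (whp) if it fails with probability at most $c'e^{-c\sqrt k}$ for absolute $c,c'>0$. Up to a change of constants this survives union bounds over polynomially many (in $k$) events.

We use the following known facts, see [4, 16] for the first three.

**(F1)** An $\alpha$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\alpha^2$ and $\mathbb P(F>\mathbb EF+t\alpha)\le e^{-t^2/2}$ for $t\ge0$.

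**(F2)** (Vapnik–Chervonenkis) Take $k$ independent copies of a random vector in $\mathbb R^N$. With probability at least $1-e^{-2kt^2}$, for all open or closed halfspaces the fraction of copies in the halfspace differs from its probability by at most $t+O(\sqrt{N/k})$.

**(F3)** (Chevet) For standard Gaussian $G\in\mathbb R^{j\times k}$ and $g\in\mathbb R^k$ and bounded $T\subset\mathbb R^k$,
$$\mathbb E\sup_{x\in T}\|Gx\|\lesssim\sqrt j\,\sup_{x\in T}\|x\|+\mathbb E\sup_{x\in T}g^\top x.$$

**(F4)** ([1, Th. 3.3]) Let $X_1,\dots,X_L\in\mathbb R^N$ be independent and centered with $\mathbb E\exp(|X_i^\top y|/\psi)\le2$ for all unit vectors $y$. For an integer $1\le\sigma\le\min\{L,N\}$ put $\Lambda=\log(eL\sqrt N/\sigma^{3/2})$. There are absolute $c,c'>0$ such that, except with probability $c'e^{-c\sqrt\sigma\Lambda}+2\,\mathbb P(\max_i|\|X_i\|^2/N-1|\ge\frac14)$, all $u$ with at most $\sigma$ nonzero entries satisfy
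$$\Big|\tfrac1N\big\|\textstyle\sum_iu_iX_i\big\|^2-\|u\|^2\Big|\le\Big(\tfrac14+c'(\psi+2)^2\Lambda\sqrt{\sigma/N}\Big)\|u\|^2.$$

### 3.1 A Comparison Solution

We construct a feasible point of (7) in which the leading rows, whose weights may be arbitrarily large, cost nothing. The first lemma follows the argument of [10] and records in addition a bound on the entries of $w$.

**Lemma 3** *There is an absolute $\theta\in(0,1)$ such that for $1\le m\le\theta\sqrt k$ there exists whp a $w\in[0,120/k]^k$ with $\|w\|_1=1$ and $M_m(w)=I_m$.*

**Proof.** Let $x_i$ hold the first $m$ coordinates of $s_i$. The set $\{(M_m(w),\sum_iw_i)\colon w\in[0,120/k]^k\}$ is convex and compact. By separation it contains $(I_m,1)$ if
$$\frac{120}k\sum_i\max\{0,x_i^\top Bx_i+\beta\}\ge\operatorname{tr}B+\beta\qquad\text{for all }B\in S^m,\ \beta\in\mathbb R.$$
For this it suffices that for every $B$ at least $k/120$ indices satisfy $x_i^\top Bx_i\ge\operatorname{tr}B$.

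For $B\ne0$ the variable $X=x_1^\top Bx_1-\operatorname{tr}B$ is centered with $\mathbb EX^2=2\operatorname{tr}B^2$ and $\mathbb EX^4=12(\operatorname{tr}B^2)^2+48\operatorname{tr}B^4\le15(\mathbb EX^2)^2$. The inequalities of Cauchy–Schwarz and Hölder give
$$\mathbb P(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60}.$$
Now apply (F2) with $t=1/240$ to the matrices $x_ix_i^\top$, which lie in a space of dimension at most $\theta^2k$, and choose $\theta$ small. ■

The remaining rows are added one at a time. The next lemma bounds the cost of one such step.

**Lemma 4** *Given $w\in\mathbb R^k_+$, an orthogonal projector $P\ne I_k$ and $t\ge0$, let $\xi\in\mathbb R^k$ be standard Gaussian. With probability at least $1-3e^{-t^2/2}$,*
$$\min_{Pq=0,\ \|q\|=1}\|W^{1/2}\xi-q\|\le2\Big(\sum_iw_iP_{ii}\Big)^{1/2}+\big|\|w\|_1-1\big|+(1+3t)\|w\|_\infty^{1/2}.$$

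**Proof.** Put $y=W^{1/2}\xi$ and $\alpha=\|w\|_\infty^{1/2}$. Choose $q$ in the direction of $y-Py$, or arbitrarily if this vector is zero. Then
$$\|y-q\|\le\|Py\|+\big|\|y-Py\|-1\big|\le2\|Py\|+\big|\|y\|-1\big|.$$
Both $\|Py\|$ and $\|y\|$ are $\alpha$-Lipschitz in $\xi$, with second moments $\sum_iw_iP_{ii}$ and $\|w\|_1$. The variance bound in (F1) gives $|\mathbb E\|y\|-\|w\|_1^{1/2}|\le\alpha$. The claim follows from the tail bound in (F1) for $\|Py\|$ and $\pm\|y\|$, together with $|\|w\|_1^{1/2}-1|\le|\|w\|_1-1|$. ■

Fix $m=\lfloor\theta\sqrt k\rfloor$ and assume $n\ge m$ for the rest of this section. Since $c_0$ is large, so is $m$, and
$$k\lesssim j^2\qquad\text{for all }j\ge m.\tag{8}$$
The following averaging argument removes the spectrum of $A$ from the problem.

**Lemma 5** *Whp,*
$$\Gamma\le\frac{66^2}k\sum_{l=m+1}^nl\,a_l.\tag{9}$$
*If (9) holds, then for every minimizer $(w,Q)$ of (7) there is a $j\in\{m,\dots,n\}$ with $\Delta_j(w)\le66j/\sqrt k$.*

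**Proof.** Fix $z_1,\dots,z_m$ for which Lemma 3 provides a vector $w$. The vectors $q_l=W^{1/2}z_l$, $l\le m$, are orthonormal and contribute nothing to (7).

For $l=m+1,\dots,n$ choose $q_l$ by Lemma 4, conditionally on the preceding rows, with $\xi=z_l$, $t=\sqrt l$ and $P$ the projector onto the span of $q_1,\dots,q_{l-1}$. Because $\|w\|_\infty\le120/k$ and $\operatorname{tr}P<l$,
$$\|W^{1/2}z_l-q_l\|\le6\sqrt{120\,l/k}\le66\sqrt{l/k}.$$
The failure probabilities add up to at most $\sum_{l>m}3e^{-l/2}$. This proves that (9) holds whp.

Now let $(w,Q)$ be a minimizer and put $a_{n+1}=0$. Summation by parts in (7) and in (9) yields
$$\sum_{j=m}^n(a_j-a_{j+1})\Delta_j(w)^2\le\Gamma\le\frac{66^2}k\sum_{j=m}^n(a_j-a_{j+1})j^2.$$
The coefficients $a_j-a_{j+1}$ are nonnegative with sum $a_m>0$, so one of the indices $j$ has the required property. ■

### 3.2 Spread of the Multipliers

Making $j\ge m$ random rows nearly orthonormal forces the weights to be spread over many directions, apart from a part of small total mass.

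**Lemma 6** *There is an absolute $\eta\in(0,1)$ such that whp the following holds for all $j\in\{m,\dots,n\}$. Every $w\ge0$ with $\Delta_j(w)\le66j/\sqrt k$ is a sum $w=u+v$ of nonnegative vectors with disjoint supports and*
$$\|u\|^2\lesssim1/k,\qquad\|v\|_1\lesssim j/k,\qquad\big|\|u\|_1-1\big|\lesssim\sqrt{j/k}.\tag{10}$$
*Furthermore, if $k\le\eta j^2/2$, then $\Delta_j(w)\gtrsim j/\sqrt k$ for all $w\ge0$.*

**Proof.** By the union bound it suffices to treat one $j$. Let $x_i$ hold the first $j$ coordinates of $s_i$. The matrices $X_i=(x_ix_i^\top-\|x_i\|^2I_j/j)/\sqrt2$ lie in the space of traceless symmetric matrices, which has dimension $N=(j-1)(j+2)/2\ge j^2/2$. Put $\sigma=\min\{k,\lfloor\eta N\rfloor\}$. We first show that for a suitable $\eta$ the following hold whp.

(a) $\ j/2\le\|x_i\|^2\le2j$ for all $i$, and $\sum_i(\|x_i\|^2/j-1)^2\lesssim k/j$.

(b) $\ \|M_j(u)\|\lesssim\max\{j\|u\|_\infty,\sqrt k\|u\|\}$ for all $u\ge0$.

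(c) $\ \frac N2\|u\|^2\le\|\sum_iu_iX_i\|_F^2\le\frac{3N}2\|u\|^2$ for all $u$ with at most $\sigma$ nonzero entries.

For (a), apply (F1) to each $\|x_i\|$ and to the 1-Lipschitz function $(\sum_i(\|x_i\|-\sqrt j)^2)^{1/2}$, whose second moment is at most $2k$. Then use that $|\|x_i\|^2/j-1|\le3|\|x_i\|-\sqrt j|/\sqrt j$ if $\|x_i\|^2\le2j$.

For (b), let $G=[x_1,\dots,x_k]$ and $T=\{x\colon\|x\|\le j^{-1/2},\ \|x\|_{4/3}\le k^{-1/4}\}$. Since $\mathbb E\|g\|_4\le(3k)^{1/4}$, (F3) bounds the mean of $\sup_{x\in T}\|Gx\|$ by a constant. This supremum is $j^{-1/2}$-Lipschitz in $G$, so it is bounded by a constant whp. By homogeneity,
$$\|Gx\|^2\lesssim\max\{j\|x\|^2,\sqrt k\|x\|_{4/3}^2\}\qquad\text{for all }x\in\mathbb R^k.$$
For $x=\operatorname{Diag}(u)^{1/2}y$ with $\|y\|=1$ we have $\|x\|^2\le\|u\|_\infty$ and, by Hölder's inequality, $\|x\|_{4/3}^2\le\|u\|$. This gives (b).

For (c), we use (F4) in the same way as [9]. Add independent copies to obtain $L=\max\{k,N\}$ matrices $X_i$; by (8), $L\lesssim N$. For traceless $B\in S^j$ with $\|B\|_F=1$, the variable $\langle X_i,B\rangle$ is a centered Gaussian quadratic form of variance one, so $\psi$ is absolute. By (F1), whp all the ratios $\|X_i\|_F^2/N=\|x_i\|^4/(j(j+2))$ differ from one by less than $1/4$. For sparsity $\lfloor\eta N\rfloor$ the factor in (F4) is $\frac14+O(\sqrt\eta\log(e/\eta))$, which is at most $\frac12$ for a small absolute $\eta$. This proves (c). For this $\eta$, (8) gives $\sigma\gtrsim k$.

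Now assume (a)–(c). Let $\Delta=\Delta_j(w)\le66j/\sqrt k$ be attained by $Q\in\mathcal Q_j$. Let $v$ be the restriction of $w$ to $J=\{i\colon w_i>8/j\}$ and put $u=w-v$. By (a), $\|Y_j(v)\|_F^2\ge4|J|$. With $\Pi$ the projector onto $\operatorname{span}\{x_i\colon i\in J\}$,
$$\|Y_j(v)\|_F\le\|\Pi Y_j(w)\|_F\le\|\Pi Q\|_F+\Delta\le\sqrt{|J|}+\Delta\le\tfrac12\|Y_j(v)\|_F+\Delta.$$
Hence $\|Y_j(v)\|_F\le2\Delta$. This implies $\|v\|_1\le8\Delta^2/j\lesssim j/k$ and $\Delta_j(u)\le3\Delta$. Moreover, $\|Y_j(u)\|_F\le\|Y_j(w)\|_F\le\sqrt j+\Delta\le2\sqrt j$, so $\|u\|_1\le8$.

Put $\beta=\max\{8,\sqrt k\|u\|\}$. By (b), $\|M_j(u)\|\lesssim\beta$. Since $\sqrt2\sum_iu_iX_i$ is the traceless part of $M_j(u)-I_j$,
$$\Big\|\sum_iu_iX_i\Big\|_F\le\|M_j(u)-I_j\|_F\le\big(1+\|M_j(u)\|^{1/2}\big)\Delta_j(u)\lesssim\sqrt\beta\,\Delta.\tag{11}$$
As in [5], write $u=u^0+u^1+\cdots$, where $u^0$ holds the $\sigma$ largest entries, $u^1$ the next $\sigma$, and so on. For $h\ge1$ each entry of $u^h$ is at most $\|u^{h-1}\|_1/\sigma$, whence $\sum_{h\ge1}\|u^h\|\le\|u\|_1/\sqrt\sigma$. Applying (c) to every block gives
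$$\|u\|\le\sqrt{2/N}\,\Big\|\sum_iu_iX_i\Big\|_F+(1+\sqrt3)\frac{\|u\|_1}{\sqrt\sigma}\lesssim\frac{\sqrt\beta\,\Delta}j+\frac1{\sqrt k}\lesssim\sqrt{\beta/k}.$$
Thus $\beta\lesssim\sqrt\beta$, so $\beta\lesssim1$ and $\|u\|^2\lesssim1/k$. By (a), (11) and (8),
$$\big|\|u\|_1-1\big|\le\frac{|\operatorname{tr}(M_j(u)-I_j)|}j+\Big|\sum_iu_i\Big(\frac{\|x_i\|^2}j-1\Big)\Big|\lesssim\frac\Delta{\sqrt j}+\frac1{\sqrt j}\lesssim\sqrt{j/k}.$$
This completes (10). In particular $\|u\|_1\ge1/2$, because $c_0$ is large.

Finally, let $k\le\eta j^2/2$, so that $\sigma=k$. If $\Delta_j(w)>66j/\sqrt k$ there is nothing to prove. Otherwise (11) and (c) give $\Delta\gtrsim j\|u\|\ge j\|u\|_1/\sqrt k\gtrsim j/\sqrt k$. ■

Together, the last two lemmas control all quantities appearing in Lemma 4 for the *optimal* multipliers.

**Lemma 7** *There is an event $\mathcal E$ that holds whp, is invariant under sign changes of the rows of $Z$, and on which every minimizer $(w,Q)$ of (7) satisfies, with $P=Q^\top Q$,*
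$$\lambda_{\min}(M(w))\gtrsim1,\qquad\sum_iw_iP_{ii}\lesssim\frac nk,\qquad\big|\|w\|_1-1\big|\lesssim\sqrt{\frac nk},\qquad\|w\|_\infty\lesssim\frac nk.\tag{12}$$

**Proof.** Assume (9) and, for all $j\in\{m,\dots,n\}$, properties (a)–(c) of the previous proof. Then each minimizer has a decomposition $w=u+v$ satisfying (10) for some $j\le n$. This gives the third bound in (12). It also gives the fourth, because $\|w\|_\infty\le\|u\|+\|v\|_1$ and $1/\sqrt k\lesssim n/k$ by (8).

Since $\|u\|_1\ge1/2$, the entries $u_i\ge1/(4k)$ have sum at least $1/4$. By Cauchy–Schwarz their number is at least $1/(16\|u\|^2)\ge4\tau k$ for an absolute $\tau>0$. We now use the small ball argument of [13]. For a unit vector $p$, the slab $\{s\colon|p^\top s|\le\tau\}$ has Gaussian measure at most $\tau$ and is the difference of two nested halfspaces. By (F2) with $t=\tau/4$ and $c_0$ large, whp

(d) every such slab contains at most $2\tau k$ of the $s_i$.

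Then $p^\top M(w)p\ge2\tau k\cdot\tau^2/(4k)=\tau^3/2$ for all unit vectors $p$, which is the first bound.

By (5), $P=Y(w)^\top M(w)^{-1}Y(w)$. Hence $P_{ii}=w_is_i^\top M(w)^{-1}s_i\lesssim nw_i$ by (a) for $j=n$. Using this on the support of $u$ and $P_{ii}\le1$ on the support of $v$ gives
$$\sum_iw_iP_{ii}\lesssim n\|u\|^2+\|v\|_1\lesssim n/k.$$
Let $\mathcal E$ be the event that $Z$ has full row rank and nonzero columns and that (9) and (a)–(d) hold. None of these conditions is affected by sign changes of rows. ■

## 4 Approximation of the Hessian

The optimal multipliers depend on all rows of $Z$, so Lemma 4 does not apply to them directly. We restore independence by leaving out one row, a device familiar from high dimensional regression [8]. In (7) the weight of the omitted row cancels from the resulting comparison.

**Theorem 8** *There are absolute constants $c_0,\dots,c_5>0$ with the following property. Given a positive definite $A\in S^n$ and $k\ge c_0n$, let $s_1,\dots,s_k$ be independent with rotationally invariant distributions on $\mathbb R^n\setminus\{0\}$. Let $\bar H$ be the optimal solution of (1) with $C=I$ and data (3), and put $\pi_k=e^{-c_1\sqrt k}$.*

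*(i) For every $x\in\mathbb R^n$ and $t\ge2$, each of the bounds*
$$\|(\bar H-A)x\|\le c_2\,t\sqrt{\frac nk}\,\|Ax\|,\qquad\qquad\|\bar HA^{-1}-I\|_F\le c_2\sqrt t\,\frac n{\sqrt k}$$
*holds with probability at least $1-e^{-t}-\pi_k$.*

*(ii) With probability at least $1-\pi_k$ there holds $\bar H^2\succeq c_3^2A^2$, and therefore $\bar H\succeq c_3A$.*

*(iii) If $k\le c_4n^2$, then $\|\bar HA^{-1}-I\|_F\ge c_5\,n/\sqrt k$ with probability at least $1-\pi_k$.*

**Proof.** Normalize $A$ and $Z$ as in Section 3 and put $c_4=\eta/2$. As $k\ge c_0$ is large, each whp statement below fails with probability at most $\pi_k$ for a suitable $c_1$.

If $n\le m$, then Lemma 3 (with $n$ in place of $m$) and Cor. 2 give $\bar H=A$ whp. Hence (i) and (ii) hold for any $c_3\le1$, and (iii) is void because $k>n^2$. So let $n>m$.

By (5), every minimizer $(w,Q)$ of (7) satisfies
$$M(w)=A^{-1}\bar H^2A^{-1},\qquad Y(w)-Q=(A^{-1}\bar H-I)Q.\tag{13}$$
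The first identity, Lemma 7 and operator monotonicity of the square root prove (ii). The second gives $\|\bar HA^{-1}-I\|_F=\|Y(w)-Q\|_F\ge\Delta_n(w)$, so (iii) follows from Lemma 6.

For (i), let $e_l$ be the $l$-th unit vector and note that by (13)
$$r_l:=\|(\bar H-A)e_l\|/a_l=\|W^{1/2}z_l-q_l\|,\qquad l=1,\dots,n.$$
Fix $l$ and delete $a_l$ and $z_l$ from (7). This is a problem of the same form in dimension $n-1\ge m$. Denote its value by $\Gamma_l$ and its event from Lemma 7 by $\mathcal E_l$. Both depend only on the rows other than $z_l$.

Fix these rows in $\mathcal E_l$, choose a minimizer $(w',Q')$ of the reduced problem, and put $W'=\operatorname{Diag}(w')$ and $P'=(Q')^\top Q'$. Dropping $q_l$ from a minimizer of the full problem gives a feasible point of the reduced one. Conversely, appending a unit vector $q$ with $P'q=0$ to $Q'$ gives a feasible point of the full problem. Therefore, for almost every $z_l$,
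$$\Gamma_l+a_lr_l^2\ \le\ \Gamma\ \le\ \Gamma_l+a_l\min_{P'q=0,\ \|q\|=1}\|(W')^{1/2}z_l-q\|^2.$$
Both $\Gamma_l$ and $a_l$ cancel. Since $w'$ and $P'$ do not depend on $z_l$, Lemma 4 and (12) show that $r_l\lesssim(1+t)\sqrt{n/k}$ with conditional probability at least $1-3e^{-t^2/2}$, for every $t\ge0$.

The event $\mathcal G=\bigcap_l\mathcal E_l$ holds whp. Write $\|X\|_{(p)}=(\mathbb E[\mathbf 1_{\mathcal G}|X|^p])^{1/p}$. Integrating the tail bound gives
$$\|r_l\|_{(p)}\lesssim\sqrt{pn/k}\qquad\text{for all }p\ge2,\ l=1,\dots,n.\tag{14}$$
Because $\|\bar HA^{-1}-I\|_F^2=\sum_lr_l^2$, Minkowski's inequality in $L^{p/2}$ yields
$$\big\|\,\|\bar HA^{-1}-I\|_F\big\|_{(p)}\lesssim\sqrt p\;n/\sqrt k.\tag{15}$$

It remains to pass from eigenvectors to an arbitrary $x$. Let $D$ be a diagonal matrix of independent uniform signs, independent of $Z$. Replacing $Z$ by $DZ$ preserves the distribution of $Z$ and the event $\mathcal G$. Since $D$ commutes with $A$, it replaces $\bar H$ by $D\bar HD$. Hence $\mathbf 1_{\mathcal G}\|(\bar H-A)x\|$ has the same distribution as
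$$\mathbf 1_{\mathcal G}\|(\bar H-A)Dx\|=\mathbf 1_{\mathcal G}\Big\|\sum_lD_{ll}\,x_l(\bar H-A)e_l\Big\|.$$
The Khintchine–Kahane inequality [14, Ch. 4] states that $(\mathbb E\|\sum_lD_{ll}b_l\|^p)^{1/p}\lesssim\sqrt p\,(\sum_l\|b_l\|^2)^{1/2}$ for fixed $b_l\in\mathbb R^n$ and $p\ge2$. Apply it conditionally on $Z$, then use Minkowski's inequality and (14) to obtain
$$\big\|\,\|(\bar H-A)x\|\,\big\|_{(p)}\lesssim\sqrt p\,\Big(\sum_la_l^2x_l^2\|r_l\|_{(p)}^2\Big)^{1/2}\lesssim p\sqrt{n/k}\,\|Ax\|.\tag{16}$$
By Markov's inequality, $\mathbb P(|X|>e\|X\|_{(t)})\le e^{-t}+\mathbb P(\mathcal G^c)$. Thus (i) follows from (15) and (16) with $p=t$. ■

By (i) and (iii), for $c_0n\le k\le c_4n^2$ the root mean square of the relative errors $r_l$ has exact order $\sqrt{n/k}$ for every $A$.

The next corollary spells out three consequences. The first extends (2) from the collected minorants to $f$. The second is a finite sample counterpart of [11, Th. 7] for $\bar H$, which also locates the eigenvalues. The third concerns the candidate obtained from the aggregate.

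**Corollary 9** *In the quadratic setting with a fixed center $\hat y$, let the assumptions of Th. 8 hold and put $\delta=c_2t\sqrt{n/k}$ for some $t\ge2$. Each of the following holds with probability at least $1-e^{-t}-2\pi_k$.*

*(i) $f_{\bar\omega}(y)+\varepsilon+\frac1{2c_3}\|y-\hat y\|_{\bar H}^2\ge f(y)$ for all $y\in\mathbb R^n$.*

*(ii) Given a unit vector $q$ with $Aq=\lambda q$, for all $\rho>0$ the distance of $q$ to the span of the eigenvectors of $\bar H$ with eigenvalues in $[(1-\rho)\lambda,(1+\rho)\lambda]$ is at most $\delta/\rho$.*

*(iii) $\|\nabla f(\hat y-\bar H^{-1}\bar g)\|\le(\delta/c_3)\|\nabla f(\hat y)\|$.*

**Proof.** Statement (i) follows from $f(y)=f_{\bar\omega}(y)+\varepsilon+\frac12\|y-\hat y\|_A^2$ and Th. 8(ii). For (ii), expand $q$ in an eigenbasis of $\bar H$ and use $\|(\bar H-\lambda I)q\|\le\delta\lambda$. In (iii) the new gradient is $A\bar H^{-1}(\bar H-A)A^{-1}\bar g$. Apply Th. 8(i) to $x=A^{-1}\bar g$ and note that $\|A\bar H^{-1}\|\le1/c_3$ by Th. 8(ii). ■

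The heuristic of [11] avoids solving (1) by working with the left singular vectors of $V=[d_1,\dots,d_k]$. Uniformity in $A$ is lost in this step, even if the eigenvalues of $A$ are well separated.

**Theorem 10** *For $n=3$ and every $k\ge3$ there is a $\kappa\ge4$ with the following property. For $A=\operatorname{Diag}(\kappa,2,1)$, data (3) and independent rotationally invariant directions, with probability at least $1/100$ the second left singular vector of $V$ forms an angle of at least $1/10$ with every eigenvector of $A$.*

**Proof.** Almost surely $s_i$ is a multiple of $\tilde s_i=(1,b_i^\top)^\top$ for some $b_i\in\mathbb R^2$. The $b_i$ are independent and rotationally invariant. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so $\mathbb P(\|b_i\|>t)=(1+t^2)^{-1/2}$.

With $B=\operatorname{Diag}(2,1)$,
$$\kappa VV^\top=A\Big(\sum_i\frac{\tilde s_i\tilde s_i^\top}{1+b_i^\top Bb_i/\kappa}\Big)A.$$
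Put $\bar b=\frac1k\sum_ib_i$ and $R=\sum_i(b_i-\bar b)(b_i-\bar b)^\top$, which is almost surely positive definite. By block inversion, $(\kappa VV^\top)^{-1}\to\operatorname{Diag}(0,(BRB)^{-1})$ for $\kappa\to\infty$. If $R_{12}\ne0$, the eigenvalues of the limit are distinct. The second left singular vector of $V$ then converges, up to sign, to $(0,p^\top)^\top$, where $p$ is a leading unit eigenvector of $BRB$.

Let $\mathcal F_i$ be the event that
$$\|b_i\|\ge20k,\qquad\max_{l\ne i}\|b_l\|\le4k,\qquad\sum_{l\ne i}\min\{\|b_l\|,4k\}^2\le32k^2.$$
The first condition has probability at least $1/(21k)$ and is independent of the other two. Each of these fails with probability at most $1/4$, by the union bound and by Markov's inequality with $\mathbb E\min\{\|b_l\|,4k\}^2\le8k$. The $\mathcal F_i$ are disjoint, so their union has probability at least $1/42$.

For $l\ne i$ we have $\frac12(b_i-b_l)(b_i-b_l)^\top\preceq R\preceq\sum_hb_hb_h^\top$. On $\mathcal F_i$ the eigenvalues $\mu_1\ge\mu_2$ of $R$ therefore satisfy $\mu_1\ge128k^2$ and, testing with a unit vector orthogonal to $b_i$, $\mu_2\le32k^2$.

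Given its eigenvalues, the angle $\phi$ of the principal axis of $R$ is uniform, so $|\sin2\phi|\ge1/\sqrt2$ with probability $1/2$. Hence, with probability at least $1/84$,
$$|R_{12}|=\tfrac12(\mu_1-\mu_2)|\sin2\phi|\ge\mu_1/4.$$
In this case the angle $\phi'$ of $p$ satisfies $|\sin2\phi'|\ge2|(BRB)_{12}|/\|BRB\|\ge1/4$, so $p$ forms an angle of at least $1/8$ with both coordinate axes. By Fatou's lemma the claim holds for all sufficiently large $\kappa$. ■

On the same instances, Lemma 3 and Cor. 2 give $\bar H=A$ with probability tending to one for $k\to\infty$, uniformly in $\kappa$.

## 5 Conclusion

In the quadratic setting with rotationally invariant directions, the trace minimal scaling matrix reproduces the action of the Hessian on a given vector to relative accuracy $\delta$ from $O(n/\delta^2)$ subgradients, at any fixed confidence level and for any condition number. For the singular value heuristic no number of subgradients depending only on $n$ and the accuracy suffices.

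Several questions remain open. Th. 8 bounds $\bar H$ from below in the Loewner order, but it does not show that $\|A^{-1/2}\bar HA^{-1/2}-I\|$ is small for nearly linear $k$. This appears to require a better bound on the largest multiplier than (12). Our constants are large and have not been optimized. Finally, the directions generated by a bundle method are neither independent nor rotationally invariant. For spanning directions and quadratic $f$, Cor. 2 compensates for this by the cost matrix $C=ZZ^\top$, and it would be useful to know how this choice performs on nonsmooth functions.
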